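# How Many Negatives Does Collaborative Metric Learning Need? Nearly Tight Bounds in a Noiseless Model with Fixed Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao et al. argued from an upper bound that negative sampling harms the generalization of Collaborative Metric Learning (CML), and proposed the square-loss method SFCML to avoid it. We prove a corresponding lower bound in a noiseless model. Item embeddings are fixed and uniform on the sphere in $\mathbb R^d$, and a user likes a spherical cap. There are $n^+\le n^-$ positives and negatives, with $N=n^++n^-$ and $\log^4N\ll d\ll n^+$. If $U$ negatives are drawn once and uniformly for each positive, the best AUC error that a convex non-increasing loss can guarantee for its minimizers is, up to logarithms,
$$\frac{d^2}{n^+n^-}+\frac{d}{N+n^+U}.$$
The lower bound holds for all such losses simultaneously, and also when the hardest of the $U$ negatives is mined. The first term is the minimax rate, and the sampling-free hinge loss attains it. Matching it takes about $n^-/d$ negatives per positive. In the same model, SFCML has error $\Omega(d/N)$ at every margin, an order that one sampled negative already achieves.

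## 1 Introduction

A recommender trained on implicit feedback must rank the few items a user likes above the rest of a large catalogue. Collaborative Metric Learning (CML) [2] embeds users and items in a common space and compares positives with negatives in pairs. Since one user has $n^+n^-$ pairs, it is customary to keep only $U$ sampled negatives per positive.

Bao et al. [1] questioned this custom. They bounded the generalization gap of sampling-free CML by a term of order $\sqrt{d(1/n^++1/n^-)}$, and their bound for sampling-based CML carries an additional total variation (TV) term. They then introduced Sampling-Free CML (SFCML), which uses the square loss to evaluate all pairs quickly.

A larger upper bound does not show that a method is worse. Indeed, the theory of incomplete U-statistics shows that linearly many pairs preserve the square-root rate [3], [4]. This leaves the following question:

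<p align="center"><b><i>Does negative sampling cause an error that no choice of loss or margin can repair?</i></b></p>

We show that it does, for convex non-increasing losses, in a noiseless model with fixed item embeddings on the sphere and $\log^4N\ll d\ll n^+\le n^-$. The difficulty is that pairs share items and the loss may be arbitrarily steep, so there is no Taylor expansion to rely on. We instead show that the optimality conditions of all these losses involve weight vectors from one small cone, on which the random item matrix is nearly an isometry.

Within this model, the contributions are as follows.

- **The limit of any method.** The minimax AUC error has order $d^2/(n^+n^-)$. Sampling-free CML with a small hinge margin attains it.
- **The price of sampling.** With a fixed uniform sample of $U$ negatives per positive, every convex non-increasing loss has a minimizer with error at least $d/(N+n^+U)$, up to logarithms. Unless the loss is driven to its infimum on every pair, this holds for all local minimizers. It survives hard negative mining within the sample, and the hinge loss matches it. This is our main result.
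- **The price of the square loss.** Every stationary point of SFCML has error $\Omega(d/N)$, which exceeds the optimum by a factor of order $n^+/d$.

Sec. 2 reviews related work and Sec. 3 defines the model. Sec. 4 treats sampling and Sec. 5 treats the square loss. Proofs are in the appendices. We report no experiments.

## 2 Prior Art

### 2.1 Pairwise Learning with Sampling

**Sufficient budgets.** Clémençon, Colin and Bellet [3] proved that $O(N)$ random tuples preserve the rate $N^{-1/2}$. Davy, Clémençon and Laclau [4] recently extended this to survey designs. Gultekin and Paisley [5] gave subsampling bounds for the pairwise square loss.

**Benefits of all pairs.** Clémençon, Lugosi and Vayatis [6] showed that complete U-statistics give ranking rates approaching $1/N$, under weaker conditions than the same analysis requires for independent pairs. Papa, Bellet and Clémençon [7] obtained a fast rate for graph reconstruction, which their upper bound preserves only with quadratically many pairs. A related contrast for the 0-1 loss is that between cube-root [8] and square-root [9] estimators. These works analyze particular estimators and do not exclude a better loss for the sampled pairs. Our lower bound excludes every convex non-increasing one.

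### 2.2 Limits of Linear Learning

Noiseless homogeneous halfspaces on the sphere have classification error of order $d/N$ [10], [11]. Thm. 1 is a ranking counterpart with class imbalance, proved by standard methods.

Limits for whole classes of convex losses are known for independent observations in proportional asymptotics [12], [13]. Thm. 2 is non-asymptotic, concerns dependent pairs, and allows the loss to be chosen after seeing the data. Its proof borrows the idea of Gordon's escape theorem [14] and the block decomposition of compressed sensing [15]. The new ingredient is the description of the weight vectors in Lem. 4.

## 3 Preliminary

### 3.1 Task Definition

We treat item embeddings as given. The CML objective then separates over users, so we study one user.

Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^d$, and put $N=n^++n^-$ and $\pi=n^+/N$. The user has an unknown unit vector $u^*$ and likes the cap $\mathcal C_{u^*}$ of measure $\pi$ centered at $u^*$. We observe $n^+$ positives $v_j$ uniform on the cap and $n^-$ negatives $v_k$ uniform on its complement, all independent. The **AUC error** of a score function $f$ is
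$$\mathcal R(f)=\mathbb P\big(f(v^+)\le f(v^-)\big),$$
where $v^+$ and $v^-$ are a fresh positive and a fresh negative.

### 3.2 Preference Consistency Model

As in SFCML, the user embedding $u$ lies on the unit sphere. It scores $v$ by $-\|u-v\|^2$, and $\mathcal R(u)$ denotes the error of this score. Put
$$\mathrm{gap}_{jk}(u)=\|u-v_k\|^2-\|u-v_j\|^2=2\langle u,v_j-v_k\rangle .$$
A loss $\ell:\mathbb R\to\mathbb R$ is **admissible** if it is convex and non-increasing. Examples are the hinge loss $(\lambda-x)_+$ with margin $\lambda$, its square, and the logistic and exponential losses at any temperature.

### 3.3 Learning with Negative Sampling

Each positive $j$ independently draws a uniform set $E_j$ of $U$ distinct negatives, without looking at the embeddings. Let $E$ be the resulting set of pairs. As in [1, Eq. (5)], the objective involves only these pairs. Uniform sampling and hard negative sampling minimize, respectively,
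$$\tilde{\mathcal R}^{\rm uni}_\ell(u)=\sum_{(j,k)\in E}\ell(\mathrm{gap}_{jk}(u)),\qquad 
\tilde{\mathcal R}^{\rm hard}_\ell(u)=\sum_j\ell\Big(\min_{k\in E_j}\mathrm{gap}_{jk}(u)\Big).$$
Sampling-free CML is the first objective with $U=n^-$.

We call $u$ **saturated** if every term of the objective equals $\inf\ell$. A **max-margin embedding** maximizes $\min_{e\in E}\mathrm{gap}_e(u)$.

## 4 Generalization Bounds for the CML Framework

**Asymptotic Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. "With high probability" means with probability $1-O(1/n^+)$.

### 4.1 Basic Assumptions

**Assumption 1.** For a sufficiently large absolute constant $C_0$,
$$n^+\le n^-\qquad\text{and}\qquad C_0\log^4N\le d\le n^+/C_0.$$

Every result below assumes this and the model of Sec. 3. Define
$$\Gamma(U)=\frac{d^2}{n^+n^-}+\frac{d}{N+n^+U}.$$

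### 4.2 Generalization of Sampling-Free CML

**Theorem 1 (Optimal Rate).**

(a) With high probability, every minimizer of the sampling-free hinge risk with $0<\lambda\le N^{-3}$ has $\mathcal R(u)\lesssim d^2/(n^+n^-)$.

(b) For every learner that outputs a score function $f$, there is a $u^*$ for which $\mathcal R(f)\gtrsim d^2/(n^+n^-)$ with probability at least $1/2$.

The rate is quadratic because a pair is misranked only when both of its items lie near the boundary of the cap. The proof is in Appendices B.1 and B.2.

### 4.3 Generalization of Sampling-based CML

**Theorem 2 (Lower Bound for All Admissible Losses).** Let $1\le U\le n^-$. With high probability, the inequality
$$\mathcal R(u)\gtrsim\frac{\Gamma(U)}{\log^{10}N}$$
holds simultaneously for

(a) every admissible $\ell$ and every unsaturated local minimizer $u$ of $\tilde{\mathcal R}^{\rm uni}_\ell$ or $\tilde{\mathcal R}^{\rm hard}_\ell$;

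(b) every max-margin embedding $u$.

In particular, for every admissible loss, each objective has a global minimizer that obeys the bound.

The proof is in Appendix C.

**Remark 1.** Saturated points must be treated separately, since $u^*$ itself has zero hinge loss when $\lambda$ is tiny. Part (b) covers the usual choice among such points. Strictly decreasing losses have no saturated points.

**Theorem 3 (Matching Upper Bound).** Let $1\le U\le n^-$. With high probability:

(a) If $n^+U\ge n^-$, every $u$ with nonnegative gaps on $E$ has $\mathcal R(u)\lesssim\Gamma(U)$. This includes max-margin embeddings and all minimizers of either hinge objective with $0<\lambda\le N^{-3}$.

(b) The minimizer of the uniform hinge objective with $\lambda\ge4$ has $\mathcal R(u)\lesssim d/N$. This is of order $\Gamma(U)$ when $n^+U<n^-$.

The proof is in Appendix B.1.

### 4.4 Summary and Discussion

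Comparing the two terms of $\Gamma(U)$ gives the sampling budget.

**Corollary 1 (Number of Negatives).** Suppose also that $d\log^{10}N=o(n^+)$. For all minimizers of some admissible loss to attain the order $d^2/(n^+n^-)$ with high probability, $U\ge n^-/d$ is sufficient and $U\gtrsim n^-/(d\log^{10}N)$ is necessary.

For balanced classes and polylogarithmic $d$, sampling-free CML has error $N^{-2}$ and a constant number of negatives gives $N^{-1}$, both up to logarithms. Closing this gap takes nearly quadratically many pairs.

This supports the thesis of [1], although the TV term does not measure the effect. The uniform distribution on $E$ has TV distance $1-U/n^-$ from that on all pairs. At $U\approx n^-/d$ this distance is still about $1-1/d$, yet the rate is already optimal.

## 5 The Cost of Sampling-Free Acceleration

SFCML minimizes $\sum_{j,k}(\lambda-\mathrm{gap}_{jk}(u))^2$ over all pairs. This loss is not monotone, so it needs its own argument.

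**Theorem 4 (Lower Bound for SFCML).** With high probability, for every $\lambda>0$, every stationary point of the SFCML objective on the sphere has $\mathcal R(u)\gtrsim d/N$.

The proof is in Appendix D. By Thm. 3(b), SFCML is in this model no better than one sampled negative per positive, up to a constant.

Fast evaluation does not force this loss of accuracy. Sorting computes the sampling-free hinge risk and a subgradient in time $O(Nd+N\log N)$ [16].

## 6 Conclusion

In the noiseless spherical model with fixed items, using all pairs improves the AUC error by a factor of order $n^+/d$ over the rate $d/N$. Admissible losses need about $n^-/d$ sampled negatives per positive to recover this gain, and the square loss does not recover it at all.

We do not treat jointly learned items, noisy labels, or $d>n^+$, all of which arise in the experiments of [1]. Nor do we treat non-uniform proposals, sampled softmax, or negatives redrawn at each gradient step. We have not optimized the logarithmic factors.

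## Appendix A: Preliminary for Generalization Analysis

### A.1 Standard Tools

- **Chernoff bound** [17]. A sum $Y$ of independent or negatively associated indicators satisfies $\mathbb EY/2-Cs\le Y\le2\mathbb EY+Cs$ with probability at least $1-2e^{-s}$. The indicators of $e\in E$ are negatively associated.
- **Net theorem** [18]. If a family of sets has VC dimension $O(d)$ and each set has probability at least $c$, then $Cd$ independent samples meet every set with probability at least $1-e^{-d}$.
- **Covariance bound** [19, Thm. 4.6.1]. For $n\ge d$ independent uniform unit vectors $\omega_i\in\mathbb R^{d-1}$, we have $\|\frac1n\sum\omega_i\omega_i^\top\|\lesssim1/d$ with probability at least $1-2e^{-n}$.
- **Fano's inequality.** If $S$ distributions each have KL divergence at most $I$ from a common measure, every test among them has average error at least $1-(I+\log2)/\log S$.

### A.2 Coordinates

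Write $n=n^+$, $m=n^-$, $L=\log N$, $p=U/m$ and $q=np$. Put
$$\varepsilon_U=\frac dn+\sqrt{\frac d{n(1+q)}},\qquad\text{so that}\qquad\pi\varepsilon_U^2\asymp\Gamma(U).$$

Under $\sigma$, the variable $t=\sqrt d\langle u^*,v\rangle$ has density $\varphi(t)\propto(1-t^2/d)^{(d-3)/2}$, and $\sigma(t\ge x)\le e^{-x^2/2}$ for $x\ge0$. The cap is $\{t\ge h\}$ with $0\le h\le\sqrt{2L}$. Put $H=1+h$. The **depths** of positives and negatives are
$$a_j=H(t_j-h),\qquad b_k=H(h-t_k),$$
and we set $z_{jk}=a_j+b_k$.

Let $\xi_i$ be the component of $v_i$ orthogonal to $u^*$, with its sign reversed for negatives. Then $\xi_i=\rho_i\omega_i$ with $\rho_i^2=1-t_i^2/d$. The $\omega_i$ are independent uniform unit vectors in $(u^*)^\perp$, independent of the depths and of $E$. Let $\Xi$ be the matrix with columns $\xi_i$. A union bound gives, with high probability,
$$|t_i|\le3\sqrt L\quad\text{and}\quad\rho_i^2\ge1/2\qquad\text{for all }i.\tag{1}$$
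An item of depth at most $2$ always has $\rho_i^2\ge1/2$. For a unit vector $x\perp u^*$, the variable $\zeta=\sqrt d\langle x,\omega_i\rangle$ has bounded sub-Gaussian norm, and $\mathbb P(\zeta\le-1)\ge c$.

Let $\theta$ be the angle between $u$ and $u^*$. If it is acute, write $u=\cos\theta\,(u^*+w)$ with $w\perp u^*$, and set $\varepsilon(u)=H\|w\|=H\tan\theta$. Otherwise set $\varepsilon(u)=\infty$. In the acute case the gaps are a common positive multiple of
$$r_{jk}=z_{jk}+\delta_j+\delta_k,\qquad\delta_i=H\sqrt d\,\langle w,\xi_i\rangle.\tag{2}$$

For pair weights $\alpha$, define the **load** $A(\alpha)\in\mathbb R^N$ by $A(\alpha)_i=\sum_{e\ni i}\alpha_e$. Suppose $\sum\alpha_{jk}(v_j-v_k)$ is a multiple of $u$. Comparing its components along and orthogonal to $u^*$ gives
$$\|\Xi A(\alpha)\|=\frac{\varepsilon(u)}{H^2\sqrt d}\Big|\sum_e\alpha_ez_e\Big|.\tag{3}$$

### A.3 Preliminary Lemmas

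**Lemma 1 (Depths).** The densities $g_+,g_-$ of positive and negative depths satisfy $g_+\lesssim1$ everywhere, and $g_+\asymp1$ and $g_-\asymp\pi$ on $[0,2]$. For $b'\ge b\ge0$ we have $g_-(b')\le e^{2(b'-b)}g_-(b)$. The variables $t_j-h$ and $t_k$ have bounded fourth moments.

*Proof.* The function $-(\log\varphi)'(t)=t(d-3)/(d-t^2)$ is increasing. It is at least $t/2$ for $t\ge0$, and at most $2|t|$ in absolute value for $t^2\le d/2$. Hence $\varphi\asymp\varphi(h)$ within distance $2/H$ of $h$, and
$$\varphi(t+x)\le\varphi(t)e^{-hx/2-x^2/4}\qquad(t\ge h,\ x\ge0).$$
Integration gives $\varphi(h)\asymp\pi H$ and $\mathbb P(t_j-h\ge x)\le e^{-x^2/4}$. The density bounds follow from
$$g_+(a)=\frac{\varphi(h+a/H)}{\pi H},\qquad g_-(b)=\frac{\varphi(h-b/H)}{(1-\pi)H},$$
which also give $(\log g_-)'\le2h/H\le2$. Finally, $t_k$ has density at most $2\varphi$. ∎

**Lemma 2 (Error and Angle).** If $\varepsilon=\varepsilon(u)\le1$, then $\mathcal R(u)\asymp\pi\varepsilon^2$ and $\sigma(\mathcal C_{u^*}\setminus\mathcal C_u)\gtrsim\pi\varepsilon$. If $\varepsilon>1$, then $\mathcal R(u)\gtrsim\pi$.

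*Proof.* A fresh pair is misranked exactly when
$$(a+b)\cos\theta+H\sin\theta\,(\rho\zeta+\rho'\zeta')\le0.$$
This event grows with $\theta$, so it suffices to treat $\varepsilon\le1$.

Lem. 1 gives $\mathbb P(a+b\le x)\lesssim\pi x^2e^{2x}$. Taking $x=\varepsilon(|\zeta|+|\zeta'|)$ and averaging proves the upper bound. The event $\{a,b\le\varepsilon/4,\ \zeta,\zeta'\le-1\}$ proves the lower bound.

A positive with $a\le\varepsilon/4$ and $\zeta\le-1$ has $H\sqrt d\langle u,v\rangle=\cos\theta\,(Hh+a+\varepsilon\rho\zeta)<Hh$. It therefore lies outside $\mathcal C_u$, which proves the remaining claim. ∎

**Lemma 3 (Near Orthogonality).** Condition on the depths and $E$. Fix at most $e^s$ subspaces of $\mathbb R^N$, each of dimension at most $s$, where $L\le s\le cd$. With probability at least $1-e^{-s}$, all $x,y$ in their union satisfy
$$|Q(x,y)|\lesssim\sqrt{s/d}\,\|x\|\|y\|,\qquad Q(x,y):=\sum_{i\ne i'}x_iy_{i'}\langle\xi_i,\xi_{i'}\rangle.$$

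Note that $\|\Xi x\|^2=\sum_i\rho_i^2x_i^2+Q(x,x)$.

*Proof.* Fix unit vectors $x,y$. Realize $\omega_i$ as the direction of a standard Gaussian vector $G_i\in\mathbb R^{d-1}$, so that $\omega_i=\mathbb E[G_i\mid\omega_i]/\mathbb E\|G_i\|$. Since $Q$ has no diagonal terms, it is the conditional expectation of
$$(\mathbb E\|G_1\|)^{-2}\sum_{i\ne i'}x_iy_{i'}\rho_i\rho_{i'}\langle G_i,G_{i'}\rangle.$$
This Gaussian quadratic form has trace zero, Frobenius norm $O(d^{-1/2})$ and operator norm $O(1/d)$. Diagonalizing it and applying Jensen's inequality gives $\mathbb Ee^{\beta Q}\le e^{C\beta^2/d}$ for $|\beta|\le cd$. Thus $\mathbb P(|Q|>\eta)\le2e^{-c\eta^2d}$ for $\eta\le1$.

Take $\eta=C\sqrt{s/d}$ and a union bound over $1/4$-nets of the unit spheres of each pair of subspaces. Each net has at most $9^s$ points, and the norm of a bilinear form is at most twice its maximum on such nets. ∎

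## Appendix B: Upper Bounds and the Minimax Rate

### B.1 Proof of Theorems 3 and 1(a)

**Step 1: a matching near the boundary.** Let $q\ge1$. Let $C_2d$ be the sample size required by the net theorem in Step 2, and put $\tau=C_3\varepsilon_U$ with $C_3$ large. Assumption 1 gives $\tau\le1/2$. With high probability, each class has at least $cn\tau\ge2C_2d$ items of depth below $\tau$.

Reveal the sets $E_j$ of these positives in turn. Match each to an unused negative of depth below $\tau$ whenever $E_j$ contains one. Until $C_2d$ pairs are matched, each attempt succeeds with probability at least $1-e^{-cq\tau/2}$. Moreover,
$$n\tau\min\{1,q\tau\}\gtrsim C_3d.$$
For large $C_3$, the Chernoff bound therefore yields $C_2d$ disjoint sampled pairs with $0<z_{jk}\le2\tau$.

**Step 2: every direction is blocked.** The matching does not depend on the $\omega_i$. Apply the net theorem to its pairs $(\omega_j,\omega_k)$ and the sets
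$$\{\sqrt d\langle x,\omega_j\rangle\le-1,\ \sqrt d\langle x,\omega_k\rangle\le-1\},\qquad x\perp u^*,\ \|x\|=1.$$
These are intersections of two halfspaces, so their VC dimension is $O(d)$.

Let $u=\cos\theta\,u^*+\sin\theta\,x$ have nonnegative gaps on $E$. The matched pair lying in the set for $x$ gives $z_{jk}\cos\theta\ge H\sin\theta$. Hence $\varepsilon(u)\le2\tau$, and Lem. 2 gives $\mathcal R(u)\lesssim\Gamma(U)$.

With high probability $\min_ja_j\ge N^{-2}$, so all gaps of $u^*$ exceed $N^{-3}$. The minimizers listed in Thm. 3(a) then have positive gaps. This proves Thm. 3(a), and the case $U=m$ is Thm. 1(a).

**Step 3: large margins.** For $\lambda\ge4$ the hinge objective is affine on the sphere. Its minimizer is proportional to $\sum_E(v_j-v_k)$, so (3) holds with $\alpha\equiv1$. The load $A$ satisfies
$$\|A\|^2=nU^2+nU+2\sum_{j<j'}|E_j\cap E_{j'}|.$$
The intersection sizes are pairwise independent, with mean $U^2/m$ and variance at most their mean. Chebyshev's inequality gives $\|A\|^2\le4nU^2$ with high probability. Lem. 3 then gives $\|\Xi A\|\lesssim U\sqrt n$.

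By Lem. 1, $\mathbb Et_j\ge h+c/H\gtrsim H$, while $\mathbb Et_k\le0$. Given $E$, the sum $\sum_E(t_j-t_k)$ has variance $O(\|A\|^2)$. Thus $\sum_Ez_e\gtrsim nUH^2$ with high probability. Now (3) gives $\varepsilon(u)\lesssim\sqrt{d/n}$, and Lem. 2 proves Thm. 3(b). ∎

### B.2 Proof of Theorem 1(b)

**Step 1: a packing.** Fix a unit vector $u_0$. Put $\varepsilon=c_1d/n$ with $c_1$ small, and let $H\tan\theta=\varepsilon$. Choose $e^{cd}$ unit vectors $x\perp u_0$ with pairwise inner products at most $1/2$, and take the candidates $\cos\theta\,u_0+\sin\theta\,x$. Any two candidates $u,u'$ form an angle $\theta'$ with $H\tan\theta'\asymp\varepsilon$.

Every score function misranks each pair in $(\mathcal C_u\setminus\mathcal C_{u'})\times(\mathcal C_{u'}\setminus\mathcal C_u)$ for one of these two users. By Lem. 2, its two errors sum to at least $c\pi\varepsilon^2$. An error below half of this therefore identifies the candidate.

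**Step 2: information.** Let $\psi(v)=H(\sqrt d\langle u_0,v\rangle-h)$, with positive and negative parts $\psi_+,\psi_-$. Define reference laws for positives and negatives by $\sigma$-densities proportional to $e^{-\psi_-/\varepsilon}$ and $e^{-\psi_+/\varepsilon}$. By Lem. 1, their normalizers are at most $\pi(1+C\varepsilon)$ and $(1-\pi)(1+C\pi\varepsilon)$.

Now measure depths from a candidate $u$. Since $Hh(1-\cos\theta)\le\varepsilon$, a positive has $\psi\ge a/2-\varepsilon(1+|\zeta|)$. A negative has $\psi\le-b/2+\varepsilon|\zeta|$. Lem. 1 gives $\mathbb E\psi_-\lesssim\varepsilon^2$ for positives and $\mathbb E\psi_+\lesssim\pi\varepsilon^2$ for negatives.

The KL divergence from the reference law is thus $O(\varepsilon)$ per positive and $O(\pi\varepsilon)$ per negative. The total is $O(n\varepsilon)=O(c_1d)$. For small $c_1$, Fano's inequality shows that identification fails with probability at least $1/2$. Finally, $\pi\varepsilon^2\asymp d^2/(nm)$. ∎

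## Appendix C: Lower Bound for Sampling-based CML

Choose a large constant $C_1$, then a small constant $c_0$, and then $C_0$. Set
$$K=\lfloor c_0d/L^3\rfloor,\qquad K_0=\lfloor K/L\rfloor,\qquad\Delta=C_1\max\Big\{\frac Kn,\sqrt{\frac K{n(1+q)}}\Big\}.$$
Then $K\ge L$, $n\Delta\ge C_1K$ and $\Delta\le1/20$. Whichever term attains the maximum,
$$\min\{n\Delta,\ nq\Delta^2\}\lesssim K,\qquad n\Delta^2\lesssim K.\tag{4}$$

### C.1 Structure of the Weights

Let $B$ be a set of at most $K_0$ items. Call an item or pair **good** if it avoids $B$. Let $\delta\in\mathbb R^N$ be any vector with $|\delta_i|\le\Delta/2$ on good items. Put $r_{jk}=z_{jk}+\delta_j+\delta_k$ and $r_j=\min_{k\in E_j}r_{jk}$.

A **level vector** at height $r_0\in[-N,N]$ is a nonzero $\gamma\in[0,1]^E$ of one of two types.

- *Uniform type:* $\gamma=\mathbf 1_S$, where $\{e:r_e<r_0\}\subseteq S\subseteq\{e:r_e\le r_0\}$.
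- *Hard type:* $\gamma_{jk}=\mathbf 1[j\in S]\,\nu_{jk}$, where $\{j:r_j<r_0\}\subseteq S\subseteq\{j:r_j\le r_0\}$ and $\nu_j$ is a probability vector on the negatives attaining $r_j$.

**Lemma 4 (Few Templates).** There is a family of at most $e^{6K}$ template vectors in $\mathbb R^N$, determined by the depths and $E$, with the following property. With high probability, for all $B$ and $\delta$, every level vector $\gamma$ has a template $A^0$ with
$$\|A(\gamma)-A^0\|_1\lesssim\sqrt K\,\|A(\gamma)\|_2.$$
The implied constant does not depend on $c_0$.

*Proof.* **Step 1: counting depths.** Let $N_+(x)$ and $N_-(x)$ count the positives and negatives of depth below $x$. With high probability,
$$N_\pm(x)\asymp nx\quad(\Delta\le x\le2),\qquad N_-(x+3\Delta)-N_-(x)\lesssim\Delta\,(n+N_-(x))\quad(x\in\mathbb R).\tag{5}$$

The first statement follows from Lem. 1 and the Chernoff bound at multiples of $\Delta$, since $m\pi\asymp n$ and $n\Delta\ge C_1L$.

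For the second, let $\Phi$ be the distribution function of $g_-$. Lem. 1 gives $g_-\lesssim\pi+\Phi(x)$ on $[x,x+1]$ for $x\ge0$. At every nonnegative multiple $x$ of $\Delta$, the Chernoff bound then gives
$$N_-(x+4\Delta)-N_-(x)\lesssim\Delta(n+m\Phi(x))+L,\qquad m\Phi(x)\le2N_-(x)+CL.$$
Depths are at most $N$, so $O(N^2)$ multiples suffice. Monotonicity of $N_-$ extends the bound to all $x$. Iterating it yields
$$n+N_-(x+1)\lesssim n+N_-(x).\tag{6}$$
From now on, condition on depths satisfying (5).

**Step 2: discretization.** Choose $\tau\in\Delta\mathbb Z$ with $\tau\le r_0-\Delta<\tau+\Delta$. For good pairs,
$$z_e<\tau\ \Rightarrow\ r_e<r_0,\qquad\gamma_e>0\ \Rightarrow\ z_e<\tau+3\Delta.\tag{7}$$

The template will depend only on $\tau$, $B$ and the type. There are at most $CN^2(N+1)^{K_0}\le e^{6K}$ such choices. For each choice we use a bounded number of counts, each a sum of independent or negatively associated indicators of the sampler. By a union bound, we may assume that every such count lies between half its mean minus $CK$ and twice its mean plus $CK$.

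Write $D=\|A(\gamma)\|_2$. The loads of positives are integers, so $\|\gamma\|_1\le D^2$. By Cauchy–Schwarz, for any set $I$ of items,
$$\text{the }\gamma\text{-mass of the pairs meeting }I\text{ is at most }\sqrt{|I|}\,D.\tag{8}$$
In particular, the pairs meeting $B$ have mass at most $\sqrt KD$. It suffices to find a template $A^0=A(\gamma^0)$ with $\|\gamma-\gamma^0\|_1\lesssim\sqrt KD$.

**Step 3: low levels.** If $\tau\le10\Delta$, take $\gamma^0=0$. By (5), the sampled pairs with $z_e<13\Delta$ involve $O(n\Delta)$ positives, and their number is $O(nq\Delta^2+K)$. By (4), some set of $O(K)$ items meets all of them. Now apply (7) and (8).

**Step 4: preparation for higher levels.** Let $\tau>10\Delta$ and $\kappa=\min\{\tau,1\}$. Define three sets of good items:

- $J$, the positives with $a_j<\kappa/2$;
- $J^+$, the positives with $a_j<\tau+3\Delta$;
- $J^-$, the negatives with $b_k<\tau-\kappa/2$.

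Put $y=|J^-|$. Since $|B|\le n\Delta/C_1$, (5) and (6) give
$$|J|\asymp|J^+|\asymp n\kappa,\qquad y\gtrsim n\kappa,\qquad N_-(\tau+3\Delta)\lesssim y.\tag{9}$$
If $\tau\le1$, they also give $y\asymp n\kappa$.

In each case below, $\|\gamma-\gamma^0\|_1\le2\sqrt KD+2X$ for a quantity $X\le\|\gamma\|_1\le D^2$. We must show $X^2/D^2\lesssim K$. This is immediate if $X\le C'K$, so assume $X>C'K$ for a large constant $C'$.

We will bound $X$ by a count of mean $O(\bar X)$. We will bound $D$ from below using a count $Z$ of mean $\gtrsim\bar Z$, where $\bar Z\gtrsim\bar X$. Because $X>C'K$, the additive terms of Step 2 are absorbed, and so $X\lesssim\bar X$ and $Z\gtrsim\bar Z$.

**Step 5: uniform type.** Let $\gamma^0$ indicate the good sampled pairs with $z_e<\tau$. By (7), we may take $X$ to be the number of good pairs in $S$ with $\tau\le z_e<\tau+3\Delta$.

By (5) and (9), each $j\in J^+$ has $O(\Delta y/\kappa)$ negatives in this window. Each is sampled with probability $p$, so $\bar X=q\Delta y$.

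Let $Z$ count the sampled pairs in $J\times J^-$, so $\bar Z=q\kappa y$. All of them belong to $S$, whence $D^2\ge\max\{Z,Z^2/|J|\}$. Therefore
$$X^2/D^2\lesssim\min\{q\Delta^2y/\kappa,\ n\Delta^2/\kappa\}.$$
For $\tau\le1$ this is $O(\min\{nq\Delta^2,n\Delta\})$. For $\tau>1$ it is at most $n\Delta^2$. Both are $O(K)$ by (4).

**Step 6: hard type.** For a good positive $j$, let $k(j)$ be its good sampled negative of least depth $\beta_j$. Put $\beta_j=\infty$ if there is none. Let $\gamma^0$ indicate the pairs $(j,k(j))$ with $a_j+\beta_j<\tau$. By (7), these positives belong to $S$.

Every good negative in the support of $\nu_j$ has depth at most $\beta_j+\Delta$. Call $j\in J^+$ *unstable* if either

- $\tau\le a_j+\beta_j<\tau+3\Delta$, or
- $a_j+\beta_j<\tau$ and a second good sampled negative has depth at most $\beta_j+\Delta$.

For any other positive, the rows of $\gamma$ and $\gamma^0$ differ in $\ell_1$ by at most twice that row's $\gamma$-mass on pairs meeting $B$. We may therefore take $X$ to be the number of unstable positives in $S$.

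List the good negatives by increasing depth. Given that $l\in\{1,2\}$ specified negatives are sampled, the remaining draws avoid $i-1$ others with probability at most $e^{-(U-l)(i-1)/m}\le e^{3-pi}$. Hence $k(j)$ is the $i$th in the list with probability $O(pe^{-pi})$. The probability that a specified later negative is sampled as well is $O(p^2e^{-pi})$.

By (5), only $O(\Delta(n+i))$ negatives lie in the depth interval of length $3\Delta$ starting at the $i$th. By (9), only indices $i\le Cy$ matter. With $\mu=\min\{1,py\}$, the probability that $j$ is unstable is thus at most a constant times
$$\max_{i\le Cy}\Delta(n+i)pe^{-pi}+\sum_{i\le Cy}\Delta(n+i)p^2e^{-pi}\lesssim\Delta(q+\mu).$$
So $\bar X=n\kappa\min\{1,\Delta(q+\mu)\}$.

*Case $q\kappa\le1$.* Here $\mu\gtrsim q\kappa$ by (9). Let $Z$ count the $j\in J$ that sample an item of $J^-$, so $\bar Z=n\kappa\mu$. These positives belong to $S$, hence $D^2\ge Z$ and
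$$X^2/D^2\lesssim n\kappa\Delta^2(q+\mu)^2/\mu\lesssim nq\Delta^2+n\Delta^2.$$
Since $q\Delta\le1$, this is $O(K)$ by (4).

*Case $q\kappa>1$.* Put $b_0=\max\{\Delta,1/(2q)\}\le\kappa/2$, so that $\bar X\lesssim n\kappa\Delta/b_0$. Let $Z$ count the $j\in J$ with $\beta_j<b_0$. There are at least $cnb_0$ good negatives of depth below $b_0$, and $qb_0\ge1/2$. Hence $\bar Z=n\kappa$.

These positives belong to $S$. They place all their weight on $B$ or on negatives of depth below $b_0+\Delta$, which together form a set of $O(nb_0)$ items. By (8), $D^2\gtrsim Z^2/(nb_0)$. Thus
$$X^2/D^2\lesssim n\Delta^2/b_0=\min\{n\Delta,\ 2nq\Delta^2\}\lesssim K.\qquad∎$$

### C.2 Proof of Theorem 2

**Step 1: one event for all losses.** Assume (1) and the conclusion of Lem. 4. Apply Lem. 3, with $s=CKL$, to the subspaces spanned by one template and $K$ coordinate vectors. On their union,
$$|Q(x,y)|\le\eta\|x\|\|y\|,\qquad\eta\le C\sqrt{c_0}/L.\tag{10}$$
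The rest of the proof is deterministic.

**Step 2: optimality conditions.** Both objectives are convex on $\mathbb R^d$. At a local minimizer on the sphere, some subgradient is a multiple of $u$. Hence $\sum\alpha_{jk}(v_j-v_k)$ is a multiple of $u$ for weights of the following form.

- For the uniform objective, $-\alpha_e\in\partial\ell(\mathrm{gap}_e(u))$.
- For the hard objective, $\alpha_{jk}=\alpha_j\nu_{jk}$. Here $-\alpha_j\in\partial\ell(\min_k\mathrm{gap}_{jk}(u))$, and $\nu_j$ is a probability vector on the minimizing negatives.
- For a max-margin embedding, apply the same condition to $\max_e(-\mathrm{gap}_e)$. Then $\alpha$ is a probability vector on the pairs of least gap.

The weights are nonnegative. They are not all zero, since in the first two cases this would make $u$ saturated. A strictly smaller gap never receives a smaller weight $\alpha_e$, and the same holds for $\alpha_j$ and the least gap of $j$.

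Suppose, for a contradiction, that
$$\varepsilon(u)\le\varepsilon_0:=\Delta\sqrt{K_0/(8d)}.$$

**Step 3: few items move far.** By (10), $\|\Xi x\|^2\le2\|x\|^2$ for every $K$-sparse $x$. By duality, the displacements in (2) satisfy
$$\sum_{i\in I}\delta_i^2\le2d\,\varepsilon(u)^2\le K_0\Delta^2/4\qquad\text{whenever }|I|\le K.$$
So $B=\{i:|\delta_i|>\Delta/2\}$ has fewer than $K_0$ elements. Also $|r_e|\le2H\sqrt d/\cos\theta\le N$.

Decomposing the weights into superlevel sets now gives
$$\alpha=\sum_l\chi_l\gamma_l,\qquad\chi_l>0,$$
where the $\gamma_l$ are level vectors that increase coordinatewise in $l$. Put $A_l=A(\gamma_l)$, $D_l=\|A_l\|$ and $A=A(\alpha)$.

**Step 4: near isometry on each level.** Let $A_l^0$ be the template of $\gamma_l$, and put $x=A_l-A_l^0$. Split $x$ into blocks $x^1,x^2,\dots$ of $K$ coordinates in decreasing order of magnitude. Each entry of a block is at most the average magnitude in the preceding block, so
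$$\sum_{i\ge2}\|x^i\|\le\|x\|_1/\sqrt K\lesssim D_l.$$
Thus $A_l=(A_l^0+x^1)+\sum_{i\ge2}x^i$ is a sum of vectors covered by (10). By the triangle inequality, their norms total $O(D_l)$. Bilinearity gives
$$|Q(A_l,A_{l'})|\lesssim\eta D_lD_{l'}.\tag{11}$$

**Step 5: combining levels.** Since $1\le D_l\le2N^2$, the levels fall into $O(L)$ groups within which $D_l$ varies by a factor of at most $2$. The vectors $A_l$ are nonnegative and nested. Hence all their inner products are nonnegative, and within a group
$$\langle A_l,A_{l'}\rangle\ge\min\{D_l,D_{l'}\}^2\ge D_lD_{l'}/2.$$
Cauchy–Schwarz over the groups gives $(\sum_l\chi_lD_l)^2\lesssim L\|A\|^2$. By (11), for small $c_0$,
$$|Q(A,A)|\le C\eta L\|A\|^2\le\|A\|^2/4.$$
Together with (1), this yields $\|\Xi A\|\ge\|A\|/2$.

**Step 6: the contradiction.** By (1), $z_e\le6H\sqrt L$. Also $\sum_e\alpha_e$ is the total load of the positives, which is at most $\sqrt n\|A\|$. Identity (3) therefore gives
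$$\tfrac12\|A\|\le6\,\varepsilon(u)\sqrt{nL/d}\,\|A\|.$$
But $A\ne0$ and $\varepsilon_0\lesssim L^{-7/2}\sqrt{d/n}$, so this is impossible.

Hence $\varepsilon(u)>\varepsilon_0\gtrsim\varepsilon_U/L^5$, and Lem. 2 gives $\mathcal R(u)\gtrsim\Gamma(U)/L^{10}$. This proves (a) and (b).

For the last assertion, take any global minimizer. If it is unsaturated, (a) applies. If it is saturated, then so is every max-margin embedding, because $\ell$ is non-increasing. Such an embedding is then a global minimizer, and (b) applies. ∎

## Appendix D: Lower Bound for SFCML

**Proof of Theorem 4.** By Lem. 2, we may assume $\varepsilon=\varepsilon(u)\le1$. Stationarity gives (3) with
$$\alpha_{jk}=\frac{\Lambda-r_{jk}}{nm}=\alpha^0_{jk}-\alpha^1_{jk},\qquad\alpha^0_{jk}=\frac{\Lambda-z_{jk}}{nm},\qquad\alpha^1_{jk}=\frac{\delta_j+\delta_k}{nm},$$
for some real $\Lambda$. Below, bars, variances and covariances are empirical, taken over all pairs. Put $\mu=\Lambda-\bar z$.

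**Step 1: the unperturbed weights.** By Lem. 1 and Chebyshev's inequality, with high probability
$$\operatorname{Var}(a)\gtrsim1,\qquad\bar z\lesssim H^2,\qquad\operatorname{Var}(z)\lesssim H^2.$$
The first bound holds because constant fractions of the $a_j$ lie in $[0,1/2]$ and in $[1,2]$.

The load of positive $j$ under $\alpha^0$ is $(\mu+\bar a-a_j)/n$. Thus $\|A(\alpha^0)\|\gtrsim(1+|\mu|)/\sqrt n$. As $\Lambda$ varies, $A(\alpha^0)$ stays in a two-dimensional subspace determined by the depths. Lem. 3 and (1) give, for all $\Lambda$ at once,
$$\|\Xi A(\alpha^0)\|\gtrsim(1+|\mu|)/\sqrt n.$$

**Step 2: the perturbation.** Let $\Sigma$ be the average of $(\xi_j+\xi_k)(\xi_j+\xi_k)^\top$ over all pairs. The covariance bound gives $\|\Sigma\|\lesssim1/d$. Therefore
$$\|\Xi A(\alpha^1)\|=H\sqrt d\,\|\Sigma w\|\lesssim\varepsilon/\sqrt d,\qquad\overline{(r-z)^2}=H^2d\,w^\top\Sigma w\lesssim1.$$

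**Step 3: comparison.** The preceding bounds give
$$\Big|\sum_e\alpha_ez_e\Big|=\big|(\Lambda-\bar r)\,\bar z-\operatorname{Cov}(r,z)\big|\lesssim(1+|\mu|)H^2.$$
By (3) and the triangle inequality,
$$\frac{1+|\mu|}{\sqrt n}\lesssim\|\Xi A(\alpha)\|+\|\Xi A(\alpha^1)\|\lesssim\frac{\varepsilon\,(1+|\mu|)}{\sqrt d}.$$
Hence $\varepsilon\gtrsim\sqrt{d/n}$, and Lem. 2 gives $\mathcal R(u)\gtrsim\pi d/n=d/N$. ∎
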